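# Predicting Fluctuations and Equilibrium Selection in Well-Mixed Populations of Conformists, Nonconformists, and Imitators Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a well-mixed population playing two-strategy matrix games, every utility is an affine function of the number of cooperators. Le, Rajaee, and Ramazi found the equilibria of such populations when conformists, nonconformists, and imitators of the highest earner coexist. They left open a general description of the minimal invariant sets and of the stochastically stable states. We show that recognizing either is PSPACE-complete when the number of payoff types is part of the input and types with a dominant strategy are allowed, as in their model.

First, we list all minimal invariant sets of generic large populations in which no nonconformist type has the highest utility at its own temper. Second, we prove that two such types make membership in a minimal invariant set PSPACE-complete. With a third, it is PSPACE-hard to distinguish fluctuations of amplitude at most $n^\delta$ from those of amplitude at least $n-n^\delta$, where $n$ is the population size and $0<\delta<1$ is fixed. Third, we construct populations that equilibrate almost surely but need doubly exponential expected time. Finally, we prove that stochastic stability is PSPACE-complete even when the only minimal invariant sets are two stable equilibria. In these instances, the selected equilibrium is the same at all large sizes and under small generic changes of the payoffs and proportions.

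## 1. Introduction

A population facing a binary choice may contain *conformists*, who favor a common action, *nonconformists*, who favor a rare one, and *imitators*, who copy whoever earns most. One would like to read its long-run behavior from the payoffs and the sizes of the groups. Will it settle? If not, how widely will it fluctuate? If individuals occasionally err, which outcome will prevail?

Networks of only conformists or only nonconformists equilibrate [13]. For well-mixed populations, Fu and Ramazi [6] characterized the fluctuations of imitators, and Ramazi and Roohi [14] constructed explicit invariant sets for mixtures of conformists and nonconformists. Le, Rajaee, and Ramazi [10] brought the three behaviors together. They determined all equilibria and enclosed each minimal invariant set in a set defined by benchmark types and linear inequalities. They posed the exact description as an open problem and proposed to approach it through the extreme numbers of cooperators. Aghaeeyan and Ramazi [1] have since shown that, under random activation, the stationary distributions concentrate near mean-field equilibria as the population grows. This does not determine the invariant sets.

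A second line of work selects among long-run outcomes by adding rare mistakes [4, 9, 16]. For a homogeneous population with two strategies there are closed formulas [15]. For mixed populations with two payoff types, [10] gives conditions under which the stochastically stable equilibria, if there are any, include an *extreme* one, where all imitators play alike.

PSPACE-hardness is known for game and opinion dynamics on graphs [3, 5, 8]. The closest result that we know is that of Mirrokni and Skopalik [11] on sink equilibria, which covers anonymous games with more than two strategies and specially designed utilities. We follow these works in simulating a space-bounded machine. The model of [10], however, has no graph, only two strategies, and only affine utilities. Moreover, any dissatisfied agent may move at any time.

We show that this model can nevertheless carry out an arbitrary space-bounded computation, even when a small positive fraction of the agents each make a mistake. A conformist who switches can move the number of cooperators against the imitators. In doing so she exposes her payoff, which turns the imitators against a later movement. We arrange these effects as loans and repayments with exchange rates that make every departure from the computation increase the total debt.

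With the number of types unrestricted, the consequences are as follows.

- Recognizing the states of minimal invariant sets and deciding almost sure equilibration are PSPACE-complete (Theorem 6.1). Unless NP = PSPACE, the description sought in [10] therefore cannot take the form of efficiently checkable conditions.
- The amplitude of the fluctuations is PSPACE-hard to estimate even coarsely (Theorem 6.2).
- Equilibration can take doubly exponential expected time (Theorem 6.3).
- Selecting between two stable extreme equilibria by stochastic stability is PSPACE-complete, and this does not depend on exact coincidences among the parameters (Theorem 7.1).

We also give the explicit description for a class of *regular* populations (Theorem 4.1). It identifies the feature that generic large populations need in order to fluctuate widely.

## 2. Model

We use the model of [10]. Each of $n$ agents cooperates ($C$) or defects ($D$) and has a *type*, given by a $2\times2$ payoff matrix. When $n^C$ agents cooperate, a cooperator of type $i$ earns $C_i(n^C)$ and a defector earns $D_i(n^C)$. These *utility lines* are affine with different slopes, and every such pair arises from a payoff matrix. They cross at the *temper* $\tau_i$, which is not an integer.

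Every type contains at least one *best-responder*, who prefers the strategy with the higher line. She is a conformist if she prefers $C$ above her temper and $D$ below it, and a nonconformist in the opposite case. If her temper lies outside $[0,n]$, she has a dominant strategy. The remaining agents are imitators. An imitator prefers the strategy of the current highest earners, or her own strategy if both strategies occur among them. At each time, one agent becomes active and adopts her preferred strategy.

A *subpopulation* consists of the best-responders or of the imitators of one type. The *state* records the number of cooperators in each subpopulation. A *path* is a sequence of states in which at most one agent switches at each step. To follow individuals along a path, we fix any consistent assignment of the switches to agents.

A switch against the agent's preference is a *mistake*, and the *cost* of a path is its number of mistakes. We write $c(\mathcal A,\mathcal B)$ for the least cost of a path from $\mathcal A$ to $\mathcal B$. *Reachable* means reachable at cost zero.

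A *minimal invariant set* is a nonempty set of mutually reachable states from which no other state is reachable. The singletons are the equilibria. The *amplitude* of a set is the difference between its largest and smallest $n^C$. As in [10], an equilibrium is *stable* if every cost-free path that starts within $\ell^1$-distance one of it stays within that distance.

Under *random activation*, the active agents are independent and uniformly distributed. If the active agent adopts her non-preferred strategy with probability $\varepsilon$, the chain has a unique stationary distribution. A state is *stochastically stable* if its stationary probability has a positive limit as $\varepsilon\to0$ with $n$ fixed. We use the following case of [16, Theorem 4].

**Proposition 2.1.** *If $\mathcal A$ and $\mathcal B$ are the only minimal invariant sets and $c(\mathcal B,\mathcal A)<c(\mathcal A,\mathcal B)$, then the stochastically stable states are exactly those of $\mathcal A$.*

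In decision problems, the input lists all agents with their update rules and rational payoff matrices. Thus population sizes are written in unary.

**Definition 2.2.** A property holds *robustly* for a population if it holds for that population and, for some $\eta>0$, also for every sufficiently large population such that

- it has the same subpopulations,
- its payoff matrices and subpopulation proportions are within $\eta$ of the given ones, and
- no two of its utility lines cross at an integer.

## 3. Numerical example

Call a nonconformist type *self-leading* if its temper lies in $[0,n]$ and, at that temper, no utility line is higher than its own.

**Example 3.1.** Take two nonconformists with $C_1=10$ and $D_1=2n^C-5$, so that $\tau_1=7.5$. Add one best-responder and ten imitators with $C_2=n^C-21.5$ and $D_2=9$. The type-2 best-responder always prefers defection, and type 1 is self-leading.

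While the two nonconformists play different strategies, the imitators bring $n^C$ to $7$ or $8$. At $7$, the defecting nonconformist may switch. Then nobody earns $D_1$, and the imitators can raise $n^C$ to $12$. At $8$, the cooperating nonconformist may switch. Then nobody earns $C_1$, and the imitators can lower $n^C$ to $0$. At either extreme, one nonconformist can switch back. Hence there is a unique minimal invariant set, of amplitude $12$.

If $D_2$ is raised to $11$, type 1 is no longer self-leading, and the population equilibrates with two cooperators.

The example turns on the difference between the highest utility line and the highest line that someone is playing, a distinction also made in [1, 6].

## 4. Regular populations

A utility line is *leading* at $k$ if no line, played or not, is higher at $n^C=k$. Suppose that for each $k\in\{0,\dots,n\}$ all leading lines belong to one strategy $g(k)$. The *target* of an agent at $k$ is her best response if she is a best-responder, and $g(k)$ if she is an imitator. Let $\Phi(k)$ be the number of agents whose target at $k$ is $C$.

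Call $(k,k+1)$ *falling* if some agent has target $C$ at $k$ and target $D$ at $k+1$. The population is *regular* if $g$ is well defined and every falling interval satisfies one of the following:

1. It contains no temper.
2. It contains the temper of exactly one type, this type has no leading line at $k$ or $k+1$, and $g(k)=g(k+1)$.

Let $W_k$ be the set of agents whose target changes across the interval. These are the imitators in the first case and the nonconformists of that type in the second.

**Theorem 4.1.** *The minimal invariant sets of a regular population are exactly the following:*

*(a) for each $k$ with $\Phi(k)=k$, the equilibrium at which every agent plays her target at $k$;*

*(b) for each $k$ with $\Phi(k)>k\ge\Phi(k+1)$, the set of states with $n^C\in\{k,k+1\}$ at which every agent outside $W_k$ plays her target.*

*Proof.* At each listed state a best-responder plays a leading line, so every agent prefers her target. Hence (a) gives equilibria. In (b), the possible switches are those of any defector in $W_k$ at $k$ and of any cooperator in $W_k$ at $k+1$. The number of cooperators in $W_k$ alternates between $r$ and $r+1$, where $0\le r=k-\Phi(k+1)<|W_k|$. These exchanges connect all states of the set, so it is minimal invariant.

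It remains to reach a listed set from an arbitrary state. Call an agent *off target* if she does not play her current target. If some defector is off target, then some off-target defector can switch. Indeed, a best-responder always can. If only imitators qualify, then $g(k)=C$ and a best-responder already plays a leading line, so the imitators prefer $C$. The same holds for cooperators.

Suppose that no state in (a) is reachable. At $n^C=k$, switch an off-target defector if $\Phi(k)\ge k$, and an off-target cooperator otherwise. Such an agent always exists. The direction depends only on $k$, so the path eventually alternates between some $k$ and $k+1$ with $\Phi(k)\ge k\ge\Phi(k+1)$. Some agent switches infinitely often, so this interval is falling.

From then on, give priority to off-target best-responders outside $W_k$. Once they are all on target, the leading lines at both values are played, and we give priority to off-target imitators outside $W_k$. Eventually everyone outside $W_k$ is on target. Since (a) is not reached, $\Phi(k)>k$, and the state belongs to a set in (b). ∎

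**Corollary 4.2.** *Fix finitely many payoff matrices such that no two utility lines coincide and no two pairs of lines cross at the same value of $n^C/n$. Suppose that no nonconformist type is self-leading. Then every sufficiently large population with these types, and with no crossing at an integer, is regular. In particular, its minimal invariant sets have amplitude at most one.*

*Proof.* For large $n$, a falling interval contains exactly one crossing. If the crossing lines belong to different types, the interval contains no temper. Otherwise the crossing is the temper of a nonconformist type. A line of another type leads there, and hence throughout the interval. ∎

Wide fluctuations in generic large populations thus require a self-leading type. We next construct populations with two of them.

## 5. Populations that carry a relay network

### 5.1. Relay networks

A *relay network* has nodes $(\sigma,i)$, where $\sigma\in\{+,-\}$ is the *side* and $1\le i\le K_\sigma$. We write $K=K_-$ and require $K\ge2$. Each directed arc $e$ joins opposite sides and has a positive integer *value* $v_e$. A positive integer $V$ is also given.

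A *load* on side $\sigma$ is a vector $w\in\mathbb Z_{\ge0}^{K_\sigma}$, with total $|w|$. Let $F$ be a set of arcs leaving side $\sigma$. Summing their values at their tails gives a load $\mathrm{out}(F)$, and summing at their heads gives a load $\mathrm{in}(F)$. A *step* replaces $\mathrm{out}(F)$ by $\mathrm{in}(F)$.

The *initial load* is $V$ at $(-,K)$ and zero elsewhere. The *final load* is $V$ at $(-,1)$ and zero elsewhere. Let $T$ be the least number of steps from the initial to the final load. It is even or infinite. The *size* of the network is $K_++KV+\sum_e v_e(i_e+j_e)$, where $i_e$ and $j_e$ are the indices of the ends of $e$.

**Lemma 5.1.** *Deciding whether $T<\infty$ is PSPACE-hard when all numbers are written in unary. Moreover, for arbitrarily large $\ell$ there are networks of size $O(\ell^3)$ with $2^{\Omega(\ell)}\le T<\infty$.*

The proof is in Appendix A.

### 5.2. Set-up

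Identify $C$ with $+$ and $D$ with $-$. For a non-integer center $n_0$, call $z=n^C-n_0$ the *level*. *Side $\sigma$* consists of the levels with $\sigma z>0$. There, a switch to $\sigma$ moves the level outward and a switch to $-\sigma$ moves it inward. The *length* of an interval is its number of levels.

Fix a network and a real scale $\mu\ge1$, and put $U=50\mu$. The best-responders are listed below, and a *member* of a type always means a best-responder. Some types are assigned an interval of levels, called a *stretch*.

| Type | Nominal size | Nominal length of stretch |
|---|---|---|
| arc type $e$, for each arc from $(\sigma,i)$ to $(-\sigma,j)$ | $i\,v_eU$ | $j\,v_eU$ |
| start type $s^+$ | $\Lambda$ | $KVU$ |
| start type $s^-$ | $\Lambda$ | $A+U$ |
| leader types $a^+,a^-$ | $15\mu$ each | none |
| anchor types | $8\mu$ each | none |

Here $A$ is the total nominal size of the arc types, and $\Lambda$ is $U$ plus the total nominal length of all stretches. Put
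$$N=A+2\Lambda,\qquad b_+=VU,\qquad b_-=\Lambda-2\mu .$$

Members of the arc and start types are conformists, called *carriers*. Their nominal number is $N$, and we denote their actual number by $N'$. The carriers *of side $\sigma$* are the members of $s^\sigma$ and of the arcs leaving side $\sigma$. Their tempers lie on side $\sigma$ and their stretches on side $-\sigma$.

The leaders are the only nonconformists. The anchors are conformists with tempers outside $[0,n]$, and a state is *settled* if all anchors play their dominant strategies. All imitators share the payoff matrix of one anchor type.

From the center outward, side $\sigma$ contains the following, in this order:

1. the *gate*, of nominal length $N+U$;
2. the stretch of $s^{-\sigma}$, which ends at $\sigma z=H_\sigma$;
3. for $i=K_\sigma,\dots,1$, the stretches of the arcs entering $(\sigma,i)$, followed by the tempers of the arcs leaving $(\sigma,i)$;
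4. the *toll*, of nominal length $14\mu$, followed by the temper of $s^\sigma$;
5. at least $N$ further levels, followed by the temper of $a^\sigma$, called the *turning point*;
6. the *buffer*, of nominal length $2\mu$, then the *wall*, of nominal length $N-b_\sigma-3\mu$, and then the *exit*.

Gaps are allowed between the items in 2–4. The regions in 6 partition the levels beyond the turning point. Let $k_\sigma$ be the least value of $\sigma z$ among those levels. We regard the stretch of $s^+$ as lying at node $(-,K)$.

Let $x^\sigma$ be the settled state at which all imitators and carriers play $\sigma$ and all leaders play $-\sigma$. We require it to lie at the $d_\sigma$-th level of the exit, where nominally $d_+=5\mu$ and $d_-=3\mu$.

This describes a *two-exit* population. In a *one-exit* population, the wall on side $-$ extends over all remaining levels, and the requirements on its length and on $d_-$ are dropped.

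**Definition 5.2.** A population with this layout *carries the network at scale $\mu$* if the absolute differences between all the actual and nominal numbers above sum to at most $\mu$, and the following hold on each side $\sigma$. Conditions (P1)–(P3) are required whenever every anchor type has a member playing its dominant strategy.

- **(P1)** Inside the turning point, imitators prefer $\sigma$ in each of these cases: some member of $a^\sigma$ plays $\sigma$; the level is in the toll; the level is in the stretch of a type with a member playing $\sigma$.
- **(P2)** Inside the turning point, they prefer $-\sigma$ if none of these cases applies. In the gate, this is required only when some member of $a^{-\sigma}$ plays $-\sigma$.
- **(P3)** They prefer $\sigma$ in the exit and $-\sigma$ on the wall. In the buffer they prefer $-\sigma$ if some member of $a^\sigma$ plays $-\sigma$.
- **(P4)** At any settled state where all imitators and exactly $r$ carriers play $\sigma$, we have $\sigma z\ge k_\sigma-b_\sigma+r$.

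**Lemma 5.3.** *Given a network, one can construct in polynomial time a one-exit and a two-exit population that robustly carry it. Their numbers of agents are at most a constant times the size of the network.*

*Proof.* *Step 1: utilities.* Take $\mu=1$ and a half-integer center. Give all regions their nominal lengths, with all endpoints and all carrier and leader tempers at integer values of $z$. Leave gaps of length two between consecutive items in 2–4. Place the turning points at $\pm Z$, where $Z$ is twice the larger distance of a start temper from the center.

For $u<v$, let
$$L_{u,v}(z)=z^2-(z-u)(z-v).$$
This line is above the parabola $z^2$ on $(u,v)$ and below it outside $[u,v]$. Let $\Pi$ consist of $0$, $\pm2$, $\pm(Z+2)$, the endpoints and midpoints of the stretches, the endpoints of the tolls, the points where the exits begin, and one point beyond all levels on each side.

For consecutive $u,v\in\Pi$ on side $\sigma$, create an anchor type whose dominant strategy earns $L_{u,v}$. This strategy is $\sigma$ if $(u,v)$ covers the toll or the exit, and $-\sigma$ otherwise. Choose the other line so that the type is conformist, with its own temper outside $[0,n]$. The upper envelope $f$ of the dominant lines interpolates $z^2$ on $\Pi$, so $f\ge z^2$ at all levels. The imitators receive the matrix of the anchor type on $(0,2)$.

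Consider a carrier type with stretch $(u,v)$ on side $\sigma$ and temper $\tau$ on side $-\sigma$. It earns $L_{u,v}(z)$ from strategy $\sigma$, and the constant $L_{u,v}(\tau)=(u+v)\tau-uv<0$ from strategy $-\sigma$. This is a conformist type. Its first line exceeds $f$ exactly on its stretch, and its second line is always below $f$.

The leader type $a^\sigma$ earns $L_{-2,Z+2}(\sigma z)$ from $\sigma$ and $L_{Z/2-1,Z+4}(\sigma z)$ from $-\sigma$. Both lines equal $Z^2+2Z+4$ at $\sigma z=Z$, and the first is higher for $\sigma z<Z$. Thus the type is nonconformist with the required temper.

*Step 2: (P1)–(P3).* On side $\sigma$, the only lines that exceed $f$ are:

- the stretch lines, which belong to strategy $\sigma$, on their stretches;
- the $\sigma$-line of $a^\sigma$, for $\sigma z<Z+2$;
- the $(-\sigma)$-line of $a^\sigma$, only within $Z/2-1<\sigma z<Z+4$, which is beyond the toll and before the exit;
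- the $(-\sigma)$-line of $a^{-\sigma}$, for $\sigma z<2$, where it is below the $\sigma$-line of $a^\sigma$.

This list and the strategies of the anchors give (P1)–(P3).

*Step 3: (P4).* With $m$ imitators, $z(x^+)-z(x^-)=m+N-30$. In the two-exit population, choose $m$ and the center so that $d_+=5$ and $d_-=3$. On a side with an exit, the bound on the deviations in Definition 5.2 gives, at any scale $\mu\ge 1$,
$$\sigma z(x^\sigma)=k_\sigma+|\text{buffer}|+|\text{wall}|+d_\sigma-1\ \ge\ k_\sigma-b_\sigma+N'.$$
A state as in (P4) differs from $x^\sigma$ only by $N'-r$ carriers who play $-\sigma$ and by leaders who play $\sigma$. So (P4) follows.

In the one-exit population, double $m$ and keep $x^+$ at the same level. Then (P4) holds on side $-$ with a margin proportional to the population size. In both cases there are $O(N)$ agents.

*Step 4: robustness.* Utilities divided by $n$ are affine functions of $n^C/n$ determined by the payoff matrices. After a small perturbation, every dominant anchor line still forms a piece of $f$ near its original piece. For any line $L$, the difference $L-f$ is concave. Hence the intervals in Step 2 remain intervals and move only slightly, as do the tempers.

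Define the new center as the crossing of the $+$-line of $a^+$ with the $-$-line of $a^-$. The dominant strategy of the highest anchor may now change slightly off center. Both leader lines exceed $f$ near the center, so (P1) is unaffected, and (P2) holds because of its proviso. All other comparisons in Step 2 persist.

Let $\mu$ be the ratio of the new population size to the original one. Each of the finitely many counts differs from its nominal value by an arbitrarily small multiple of $\mu$, plus a bounded rounding error. For small $\eta$ and large $\mu$, these differences sum to at most $\mu$. Step 3 then gives (P4). ∎

For the rest of this section, fix a population that carries the network at scale $\mu$.

### 5.3. Paths without mistakes

All states in this subsection are settled. We use two consequences of (P4). If all imitators play $\sigma$, the level is on side $\sigma$, beyond all carrier tempers. If all members of $s^\sigma$ also play $\sigma$, it is beyond the turning point. In particular, an imitator is always available for an inward move.

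**Lemma 5.4.** *From a state on side $\sigma$ inside the turning point, one can reach the last level inside it with all carriers of side $\sigma$ playing $\sigma$, all members of $a^\sigma$ playing $-\sigma$, and the other best-responders unchanged. One can also reach that level with all carriers playing $\sigma$ and all leaders playing $-\sigma$.*

*Proof.* If no member of $a^\sigma$ plays $\sigma$, activate one. Move outward to the first level beyond the turning point. By (P1), imitators can make these moves. If none is left, (P4) provides a member of $s^\sigma$ who can. If no member of $a^\sigma$ now plays $-\sigma$, activate one and move out again. Both strategies are then present in $a^\sigma$.

Let each carrier to be changed switch to $\sigma$. After each switch, an imitator restores the level by (P3). Next let the leaders to be changed switch to $-\sigma$, with a member of $a^\sigma$ last. After each switch but the last, an imitator restores the level by (P1) and (P4). ∎

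Let $x^\circ$ be the second state of Lemma 5.4 for $\sigma=-$.

A *round on side $\sigma$* reaches the first state of Lemma 5.4 and then moves inward to the first level of side $-\sigma$. Call a level of side $\sigma$ *blocked* if it lies in the toll or in the stretch of a type with a member playing $\sigma$.

- At an unblocked level, an imitator moves, by (P2).
- At a blocked level, we use an agent who still plays $\sigma$ and is either a member of $a^{-\sigma}$ or a carrier of side $\sigma$ with a temper farther out. In the toll, leaders take precedence.

These moves do not change which levels of side $\sigma$ are blocked. The precedence rule ensures the proviso of (P2) before the gate is reached. At the end of the round, all members of $a^\sigma$ and at least one member of $a^{-\sigma}$ play $-\sigma$.

A round can always be completed with no carriers other than members of $s^\sigma$, because there are at most
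$$\Lambda-U+15\mu\le b_-\le|s^\sigma| \tag{5.1}$$
blocked levels. Call such a round a *restart*.

**Lemma 5.5.** *The state $x^\circ$ is reachable from every settled state outside the exits. If side $\sigma$ has an exit, then $x^\sigma$ is a stable equilibrium and is reachable from every settled state in that exit.*

*Proof.* In a buffer or on a wall, activate a member of $a^\sigma$ if none plays $-\sigma$. The imitators then bring the level inside the turning point. On side $+$, perform a restart. On side $-$, apply Lemma 5.4.

In the exit, every agent prefers her strategy at $x^\sigma$. Activating first the imitators and carriers and then the leaders reaches $x^\sigma$ without leaving the exit. Since $d_\sigma\ge2$ and each anchor type has at least two members, one deviation from $x^\sigma$ changes no preference. ∎

**Lemma 5.6.** *Suppose that side $\sigma$ has an exit and that a round on side $-\sigma$ has just used at most $b_\sigma$ carriers on its way inward. Then $x^\sigma$ is reachable.*

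*Proof.* The level is the first one of side $\sigma$. Let each carrier of side $\sigma$ who plays $\sigma$ switch to $-\sigma$. After each switch, an imitator restores the level by (P2) on side $-\sigma$. Now at most $b_\sigma$ carriers play $\sigma$.

Let imitators move outward until $\sigma z=k_\sigma$ or until they all play $\sigma$. Then let all carriers adopt $\sigma$. In either case $\sigma z\ge k_\sigma+N'-b_\sigma$, where the second case uses (P4). The buffer and wall together have at most $N'-b_\sigma$ levels, so the exit has been reached. Apply Lemma 5.5. ∎

**Proposition 5.7.** *If $T<\infty$, then $x^+$ is reachable from $x^\circ$. In a two-exit population, $x^-$ is always reachable from $x^\circ$.*

*Proof.* Perform restarts on side $-$ and then on side $+$. The second claim follows from (5.1) and Lemma 5.6.

At this point the following holds with $\sigma=-$ and $w$ the initial load:

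> All members of $a^{-\sigma}$ play $\sigma$, and the blocked stretches on side $\sigma$ all lie at nodes, with nominal total length at most $i\,w_iU$ at node $(\sigma,i)$.

Suppose that this holds and $w=\mathrm{out}(F)$. Perform a round in which the stretches at each node are crossed by carriers of the arcs in $F$ leaving that node. Their nominal number is $i\,w_iU$. The toll has nominal length $14\mu$ and $a^{-\sigma}$ has nominal size $15\mu$, so the leaders cover the toll and all shortfalls. Afterward, the displayed statement holds for $-\sigma$ and $\mathrm{in}(F)$.

After $T$ suitable rounds it holds for the final load. A restart on side $-$ then needs at most $VU=b_+$ carriers, and Lemma 5.6 applies. ∎

### 5.4. Paths with few mistakes

We now prove a converse that allows arbitrary activation sequences and some mistakes. Consider a path of cost at most $6\mu$ that starts at a settled state with $z<-H_-$. An agent is *reliable* if she makes no mistake on the path. Every anchor type has a reliable member, so (P1)–(P3) hold throughout.

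Divide the path into *phases*. Phase $j$ has side $\sigma_j=(-1)^j$ and starts at time $t_j$, with $t_1=0$. It is *completed* at the first later time $t_{j+1}$ at which $-\sigma_jz>H_{-\sigma_j}$. During a phase of side $\sigma$, the carriers of side $-\sigma$ prefer $\sigma$ and the members of $a^{-\sigma}$ prefer $-\sigma$.

The *debtors* of phase $j$ are the reliable carriers of side $-\sigma_j$ who play $\sigma_j$ at time $t_j$. Let $p_j$ be their number and $F_j$ the set of their types. Debtors keep their strategies throughout the phase. By (P1), imitators therefore prefer $\sigma_j$ on the stretches of $F_j$ throughout it.

**Lemma 5.8.** *Let $j$ be a completed phase of side $\sigma$. Let $\mathcal B$ be a set of levels on side $\sigma$, inside the turning point, that are visited in this phase and at which imitators prefer $\sigma$ on every such visit. Then all but at most $12\mu$ of these levels can be assigned to distinct reliable agents who play $-\sigma$ at $t_{j+1}$. Each assigned agent is a member of $a^{-\sigma}$, or a carrier of side $\sigma$ whose temper is farther out than her level.*

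*Proof.* For each level in $\mathcal B$, consider the last departure from it during the phase. This move is inward, and the path stays farther inward for the rest of the phase. Say that the mover *pays* for the level.

If the payment is not a mistake, the payer is of one of the two stated kinds or is an anchor correcting a mistake. In each case she prefers $-\sigma$ for the rest of the phase. Hence a reliable payer is of a stated kind, pays once, and plays $-\sigma$ at $t_{j+1}$.

For an agent with $r\ge1$ mistakes, each payment except her last is either a mistake or is followed by a mistaken switch back to $\sigma$. These mistakes are distinct, so she pays at most $r+1\le2r$ times. Unreliable agents thus pay at most $12\mu$ times in total. ∎

When we compare nominal lengths with numbers of carriers, the leaders, the unreliable agents, and the deviations from nominal values account for at most
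$$15\mu+12\mu+\mu=28\mu<U \tag{5.2}$$
levels. Call a phase *full* if it goes beyond the toll of its side.

**Lemma 5.9.** *Let $j$ be a completed phase of side $\sigma$.*

1. *If $s^-\in F_j$, then $s^+\in F_{j+1}$.*
2. *If a reliable member of $a^\sigma$ plays $\sigma$ at $t_j$, the phase is full.*
3. *If the phase is full and $s^\sigma\notin F_{j+1}$, a reliable member of $a^{-\sigma}$ plays $-\sigma$ at $t_{j+1}$.*

*Proof.* Every completed phase crosses the gate and the first stretch of its side.

For Part 1, the stretch of $s^-$ has nominal length $A+U$. By Lemma 5.8 and (5.2), the arc types are too few to pay for it.

For Part 2, suppose that the phase stays inside the turning point. The leader then keeps playing $\sigma$, so Lemma 5.8 applies to the gate. This gives $N+U\le N+28\mu$, which is false.

For Part 3, the toll has at least $13\mu$ levels, so it has a reliable payer. The only carriers with tempers beyond the toll belong to $s^\sigma$. Hence this payer is a member of $a^{-\sigma}$. ∎

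**Proposition 5.10.** *Consider a path of cost at most $6\mu$ that starts at a settled state with $z<-H_-$ at which a reliable member of $s^+$ defects. If the path first enters the exit of side $+$ in phase $J$, then $T\le J-2$.*

*Proof.* End the path at that entry. The number $J$ is even. Since $s^+\in F_1$, there is a last odd index $g<J$ with $s^+\in F_g$. By Lemma 5.9(1), the sets $F_j$ with $g<j<J$ contain only arcs.

*Step 1: the phases $g+1,\dots,J-1$ are full.* Assume $g+1<J$. Some reliable member of $s^+$ defects at $t_{g+1}$ and cooperates at $t_{g+2}$. Phase $g+1$ therefore passes her temper and is full. If phase $j>g$ is full and $j+1<J$, Parts 3 and 2 of Lemma 5.9 show that phase $j+1$ is full.

*Step 2: the total load cannot decrease.* Let $w^g$ be the initial load, and let $w^j=\mathrm{in}(F_j)$ for $g<j<J$. In each phase $g\le j<J$, Lemma 5.8 applies to stretches of nominal total length $i\,w^j_iU$ at each node $(\sigma_j,i)$. For $j=g$ we use only the stretch of $s^+$, and for $j>g$ we use Step 1.

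Let $g\le j<J-1$, and put $y=\mathrm{out}(F_{j+1})$ and $\kappa=K_{\sigma_j}$. A reliable carrier who pays at one of the nodes $1,\dots,h$ belongs to an arc of $F_{j+1}$ whose tail is among those nodes. By (5.2),
$$U\sum_{i\le h}i\,w_i^j\le U\sum_{i\le h}i\,y_i+28\mu .$$
The integers $\Delta_h=\sum_{i\le h}i(y_i-w^j_i)$ are therefore nonnegative. Summation by parts gives
$$|w^{j+1}|-|w^j|=|y|-|w^j|=\sum_{h<\kappa}\frac{\Delta_h}{h(h+1)}+\frac{\Delta_\kappa}{\kappa}\ \ge0. \tag{5.3}$$
Equality forces $y=w^j$, in which case $w^j\to w^{j+1}$ is a step of the network.

*Step 3: the wall admits only the final load.* Lemma 5.8 in phase $J-1$ gives
$$p_J\ge U\sum_i i\,w_i^{J-1}-28\mu .$$
Now consider the last departure from each wall level in phase $J$. It is outward. Imitators and leaders prefer defection on the wall, so a mover who does not err is a carrier or an anchor correcting a mistake. She prefers cooperation for the rest of the path.

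As in Lemma 5.8, all but at most $12\mu$ of these moves are made by distinct reliable carriers. None of them is a debtor of phase $J$, since those cooperate throughout the phase. Allowing for the deviations from nominal values,
$$N-VU-3\mu\le N-p_J+13\mu .$$
Together, the two inequalities give $U\sum_i i\,w_i^{J-1}\le VU+44\mu$. Since $U=50\mu$, it follows that $\sum_i i\,w_i^{J-1}\le V$.

By (5.3), $|w^{J-1}|\ge V$. Thus $w^{J-1}$ is the final load, and equality holds in every instance of (5.3). The network reaches the final load in $J-1-g\le J-2$ steps. ∎

All members of $s^+$ defect at $x^\circ$ and at $x^-$, and there are more than $6\mu$ of them. Consequently,
$$T=\infty\quad\Longrightarrow\quad c(x^\circ,x^+)>6\mu\ \text{ and, with two exits, }\ c(x^-,x^+)>6\mu. \tag{5.4}$$

## 6. Positively invariant sets

Membership in PSPACE for the problems in this section and the next is proved in Appendix B.

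### 6.1. Membership and existence

**Theorem 6.1.** *The following problems are PSPACE-complete:*

1. *Does a given state belong to a minimal invariant set?*
2. *Does the population equilibrate almost surely from every state under random activation?*

*Both remain hard for populations with two nonconformist types, one subpopulation of imitators, and a unique equilibrium, which is stable. The answer to the second problem may be assumed to hold robustly.*

*Proof.* Take any one-exit population that carries the network. Activating the anchors settles any state. By Lemma 5.5, every state therefore reaches $x^+$ or $x^\circ$.

If $T<\infty$, Proposition 5.7 shows that $\{x^+\}$ is the only minimal invariant set. If $T=\infty$, no state reachable from $x^\circ$ can reach $x^+$, by (5.4). Each such state can therefore return to $x^\circ$. These states form the only other minimal invariant set, and it is not a singleton.

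Thus $x^\circ$ belongs to a minimal invariant set exactly when $T=\infty$, and equilibration from every state is almost sure exactly when $T<\infty$. Apply Lemmas 5.1 and 5.3, recalling that PSPACE is closed under complement. ∎

The enclosing sets of [10] are specified by a few benchmark types and efficiently checkable inequalities. An exact description of that kind would put the first problem in NP, even if it used polynomially many benchmarks. It therefore does not exist unless NP = PSPACE.

### 6.2. Minimum and maximum number of cooperators

**Theorem 6.2.** *Fix $0<\delta<1$. For populations with three nonconformist types and a unique minimal invariant set, it is PSPACE-hard to distinguish amplitude at most $n^\delta$ from amplitude at least $n-n^\delta$.*

*Proof.* We modify the one-exit construction at $\mu=1$. Let the exit begin at $X$, and choose an integer $Z^*>X+10$. Keep the cooperation line of the exit's anchor type. Replace its defection line by one that crosses it at $Z^*$ and increases steeply enough to be negative below $X$. This gives a nonconformist type $a^*$.

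Choose the center and $m=Z^*+O(N)$ so that $z>Z^*+N+1$ whenever all imitators cooperate, and $z<-Z-N-1$ whenever they all defect. Then (P4) holds. Below $X$, the members of $a^*$ behave as cooperating anchors, so the arguments of Section 5 apply until the exit is entered.

Suppose that the remaining anchors are settled. Above $X$, the only played cooperation line that can exceed the last wall line is that of $a^*$. Hence imitators prefer $D$ above $X$ if no member of $a^*$ cooperates. If one does, they prefer $C$ between $X$ and $Z^*$.

From any level above $X$ we can therefore go above $Z^*$. There we can make all members of $a^*$ defect, using imitators to restore the level between switches. The imitators can then descend to the inner end of the wall, where the eight members of $a^*$ resume cooperation. Lemma 5.5 now leads to $x^\circ$. From a level below $X$, first activate members of $a^*$ until they all cooperate or the level exceeds $X$. Thus every state reaches $x^\circ$, and the states reachable from $x^\circ$ form the unique minimal invariant set.

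If $T<\infty$, this set contains negative levels and levels above $Z^*$. If $T=\infty$, it stays below $X$. On the wall of side $-$, only carriers move outward, and none of them switches back there, so the level stays above $-Z-N-3$. The amplitude is thus greater than $Z^*$ in the first case and $O(N)$ in the second.

Since $Z^*\le n\le Z^*+O(N)$, it suffices to take $Z^*=(\lambda N)^{\lceil1/\delta\rceil}$ for a sufficiently large integer constant $\lambda$. ∎

### 6.3. Time to equilibrium

A population has at most $2^n$ states. If it equilibrates almost surely from every state, the expected time is therefore at most $2^n n^{2^n}$. The next result shows, without any complexity assumption, that two exponentials are needed.

**Theorem 6.3.** *There are $\gamma>0$ and arbitrarily large populations that equilibrate almost surely from every state and have an initial state with the following properties. Every activation sequence needs at least $\exp(\gamma n^{1/3})$ steps to reach an equilibrium. Under random activation, the expected time is at least $\exp(\exp(\gamma n^{1/3}))$.*

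*Proof.* Use the one-exit populations for the second family in Lemma 5.1, starting at $x^\circ$. Then $n=O(\ell^3)$ and $2^{\Omega(\ell)}\le T<\infty$. By Proposition 5.10, a path to $x^+$ has at least $T+2$ phases, which proves the first bound.

For odd $j$, let $E_j$ be the event that a member of $s^+$ is activated at time $t_j$. Given the history up to the start of that phase, its probability is at least $1/n$. If $E_j$ occurs, Proposition 5.10 applies afresh from time $t_j+1$.

A first entry into the exit in phase $J$ therefore requires $E_j$ to fail for all $T/2$ odd indices with $J-T<j<J$. This has probability at most $e^{-T/(2n)}$. At most $t$ even phases start by time $t$, so
$$\mathbb P[x^+\text{ is reached by time }t]\le t\,e^{-T/(2n)} .$$
The second bound follows. ∎

## 7. Stochastic stability

We now turn to two-exit populations. They always equilibrate and their minimal invariant sets are known, so only the selection between the two equilibria is in question.

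**Lemma 7.1.** *In a two-exit population that carries the network, the minimal invariant sets are $\{x^+\}$ and $\{x^-\}$, and $c(x^+,x^-)=d_+$. Moreover, $c(x^-,x^+)=d_-$ if $T<\infty$, and $c(x^-,x^+)>6\mu$ otherwise.*

*Proof.* The first claim follows from Lemma 5.5 and Proposition 5.7.

For a path from $x^\sigma$ to leave the exit, at least $d_\sigma$ agents must abandon their strategies at $x^\sigma$. If the path has cost less than $d_\sigma\le6\mu$, then (P3) holds throughout, and each such change within the exit is a mistake. This is impossible, so $c(x^\sigma,x^{-\sigma})\ge d_\sigma$.

Conversely, $d_\sigma$ mistakes by carriers lead to a settled state on the wall, from which $x^\circ$ is reachable. Proposition 5.7 and (5.4) complete the proof. ∎

**Theorem 7.1.** *Deciding whether a given equilibrium is stochastically stable is PSPACE-complete. The problem remains hard for populations with two nonconformist types and one subpopulation of imitators for which the following hold robustly:*

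1. *The only minimal invariant sets are two stable equilibria. All imitators cooperate at one and defect at the other.*
2. *Exactly one of these equilibria is stochastically stable, and it is the same one in all the perturbed populations.*

*Proof.* Take the two-exit population of Lemma 5.3. In every two-exit population that carries the network, $d_-<d_+\le6\mu$. By Lemma 7.1 and Proposition 2.1, the unique stochastically stable state is $x^+$ if $T<\infty$ and $x^-$ otherwise. Both are stable by Lemma 5.5. Lemma 5.1 gives the hardness. ∎

**Remark 7.2.** The two transition costs differ by at least $\mu$ when $T<\infty$, and for a fixed network $\mu$ is proportional to the population size. When $T=\infty$, (5.4) likewise excludes every path to $x^+$ with up to a positive fraction of $n$ mistakes. In a one-exit population with $T=\infty$, the same cost comparison selects the fluctuation set over the unique equilibrium, although that equilibrium is stable and extreme.

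## 8. Concluding remarks

The equilibria of a mixed population and their stability can be read from the utility lines [10]. For regular populations, so can all minimal invariant sets. With two self-leading nonconformist types and unrestricted conformist heterogeneity, however, both the minimal invariant sets and the stochastically stable states are PSPACE-complete to recognize. The memory needed for the computation lies in which utility lines are currently played, and hence visible to the imitators.

These results agree with the concentration theorem of [1]. That theorem concerns where a large population spends most of its time. Invariant sets and stochastic stability also depend on very unlikely activation sequences, because the mistake rate tends to zero with the population size fixed. We make no claim about the opposite order of limits.

Our constructions need a growing number of types, since for a fixed number the state space is polynomial in $n$. We leave open whether one self-leading type suffices for robust hardness, and whether stochastic stability is tractable for regular populations.

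## Appendix A. Proof of Lemma 5.1

Fix a deterministic linear bounded automaton whose language is PSPACE-complete [7]. Write its configurations, including the end markers and the head, as cyclic words $c_1\dots c_\ell$ over $\{1,\dots,q-1\}$. One move of the automaton is given by a local rule $c_i\mapsto\varphi(c_{i-1},c_i,c_{i+1})$. Add a symbol $0$, produced by an accepting head, and set $\varphi=0$ whenever an argument is $0$. The input is accepted exactly when the word eventually becomes all zero.

Put $B=q^3$ and $V=4B\ell$. Side $-$ consists of a *reservoir* $(-,1)$, one node for each of the $\ell$ cells, and a *source* $(-,K)$, where $K=\ell+2$. A word is encoded by placing
$$B+q^2c_{i-1}+qc_i+c_{i+1}$$
at cell $i$ and the remainder of $V$ at the reservoir.

The *admissible amounts* are the integers in $[B,2B)$ at a cell, those in $(2B\ell,3B\ell]$ at the reservoir, and $V$ at the source. Every nonzero entry of an encoding is admissible. The reservoir holds $3B\ell$ exactly when the word is all zero.

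For each node of side $-$ and each of its admissible amounts $v$, create a node on side $+$ and an arc of value $v$ to it. From the new node, create arcs that distribute $v$ as follows, omitting arcs of value zero.

- For cell $i$ and $v=B+q^2\alpha+q\beta+\gamma$, let $y=\varphi(\alpha,\beta,\gamma)$. Send $q^2y$, $qy$, and $y$ to cells $i+1$, $i$, and $i-1$, respectively, and the rest to the reservoir. This is possible because $(q^2+q+1)y<B$.
- For the reservoir and $v<3B\ell$, send $B$ to every cell and the rest to the reservoir. For $v=3B\ell$, send everything to the reservoir.
- For the source, distribute $V$ as the encoding of the initial word.

At a node of side $-$, any two outgoing values sum to more than every admissible amount. At a node of side $+$, the incoming value requires all outgoing arcs. Every step up to the final load is therefore forced.

The first two steps produce the encoding of the initial word. Each further pair of steps applies $\varphi$, except that the all-zero word is sent to the final load. Thus $T=2(t+2)$, where $t$ is the time at which the word first becomes all zero.

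There are $O(\ell)$ nodes and the arc values sum to $O(\ell^2)$, so the size is $O(\ell^3)$. For the second claim, use an automaton that runs a binary counter on its tape and accepts on overflow. ∎

## Appendix B. Membership in PSPACE

States have polynomial length, and single transitions can be checked in polynomial time. By Savitch's theorem [12], reachability is decidable in polynomial space. A state belongs to a minimal invariant set exactly when every state reachable from it can return to it. Equilibration is almost sure from every state exactly when every state can reach an equilibrium. Both conditions, and the amplitude of a minimal invariant set, can be evaluated in polynomial space by enumerating states.

Let $P^\varepsilon$ be the perturbed transition matrix. The stationary probability of a state $x$ is proportional to the principal minor of $n(I-P^\varepsilon)$ obtained by deleting the row and column of $x$. Hence $x$ is stochastically stable exactly when its minor has the least order of vanishing at $\varepsilon=0$ among all these minors.

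The matrix has dimension at most $2^n$. Its entries are integer polynomials in $\varepsilon$ of degree at most one, each computable in polynomial time. The coefficients of such determinants can be computed in space polylogarithmic in the size of the matrix [2], which here is polynomial space.
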